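# One Quadratic Form: A Short Proof of the Spectral Power Bound for Radioactive Tabular Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

The radioactive watermark RaMark of Che et al. rests on a spectral power bound: two random signals whose distributions are close in Wasserstein distance have nearly the same Lomb–Scargle power with high probability. The existing proof differentiates the periodogram and then invokes McDiarmid's inequality and Kantorovich–Rubinstein duality. We give a short proof that uses none of these. It replaces the periodogram by **one quadratic form of mean zero** and controls that form by a difference of squares. It yields the full bound with smaller constants, gains a factor $\sqrt{\ell}$ in the Wasserstein term for signals of length $\ell$, and needs no independence within the attacked signal. We also examine the companion theorem on the dataset-to-signal mapping. It has a one-line proof when the scaling factor satisfies $s\le2$ and is false for every $s>2$. We prove a replacement valid for all $s$.

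## 1 Introduction

A watermark is called radioactive if it can still be detected after a model has been trained on the marked data [2]. Che et al. [1] recently proposed such a watermark, RaMark, for generated tables. Its detector projects the rows onto a secret plane, averages them in bins, and measures the spectral power of the resulting signal at a secret frequency.

Their main guarantee is the **spectral power bound** [1, Theorem 4.1]. It says that an adversary who barely moves the signal distribution is unlikely to move the spectral power by much. A companion statement [1, Theorem 4.2] relates signal distributions to row distributions.

The difficulty is that the spectral power is a quotient with a random denominator. The proof in [1] works with this quotient throughout, so it needs derivative estimates and a concentration inequality for general nonlinear functions. We clear the denominator at the outset. This leads to three contributions.

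First, we prove the spectral power bound from Jensen's inequality, Markov's inequality and $\cosh t\le e^{t^2/2}$ (Theorem 4.1). The whole proof is Appendix A.1, and it uses no auxiliary lemma.

Second, we make explicit the hypotheses used in the original proof and show that independence cannot simply be omitted. We also extend the bound to bin means of independent rows, which need not be independent themselves.

Last, we determine the scaling factors for which the companion statement is true, and we repair it for the others (Theorem 4.2).

**Why is this proof simpler?** A single identity, $q(x)-q(y)=\langle x-y,M(x+y)\rangle$, does the work of three separate tools. It gives the Lipschitz bound without differentiation. Applied to an independent copy, it gives concentration without a martingale. Applied to a coupling, it gives the Wasserstein term without duality.

**Paper organization.** Section 2 discusses earlier work. Section 3 defines the detector and explains the idea of the proof. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

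## 2 Related Work

The relevant work falls into two groups: (1) **analyses of the detector** and (2) **concentration methods for quadratic forms**.

*Analyses of the detector.* The periodogram is due to Lomb [3] and Scargle [4]. Its reading as a least-squares projection is standard [5]. The only earlier proof of the spectral power bound known to us is in [1, Appendix A.1], and we keep its division of the error into three equal parts.

Two estimates in that proof need more than is assumed there. It bounds both trigonometric denominators below by $\ell/2$; since they add up to $\ell$, this holds only when they are equal. It also uses the variance lower bound on the whole cube $[-V,V]^\ell$, which contains signals of variance zero. Our proof needs neither estimate.

*Concentration methods.* Studying a ratio $N/D$ through $N-\rho D$ is a classical device, familiar from Fieller's intervals [6]. Comparing with an independent copy and swapping coordinates is standard symmetrization; see, for example, Panchenko [7]. The difference-of-squares identity is the usual way to decouple Gaussian quadratic forms, and the exponential bound for random signs is a case of Hoeffding's argument [8]. The Hanson–Wright inequality [9], for which Ziemann [10] gave an elementary proof, provides finer tails than we need, and we do not use it.

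Overall, the ingredients are classical. Our contribution is to combine them so that one quadratic form controls both signals.

## 3 The Quadratic Form Method

### 3.1 The Detector

**Mapping a table to a signal.** The key contains orthonormal vectors $\mathbf e_u,\mathbf e_v\in\mathbb R^d$, a bin width $\beta>0$, a scaling factor $s>0$ and a frequency $\omega$. A row $z$ is sent to
$$\phi_u(z)=\frac1s\left\lfloor\frac{\langle z,\mathbf e_u\rangle}{\beta}\right\rfloor,\qquad \phi_v(z)=\langle z,\mathbf e_v\rangle .$$
Rows with equal $\phi_u$ form a bin. As in [1], two tables are compared on the same fixed bins $\bar u_1,\dots,\bar u_\ell$. The **signal** of a table is the vector $x\in\mathbb R^\ell$ whose $j$-th entry is the mean of $\phi_v$ over bin $j$.

**Spectral power.** Put $a_j=\cos 2\pi\omega(\bar u_j-\tau)$ and $b_j=\sin 2\pi\omega(\bar u_j-\tau)$, where the Lomb–Scargle phase $\tau$ makes the vectors $a$ and $b$ orthogonal. In the normalization of [1], the spectral power is
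$$L(x)=\frac1{2\ell\operatorname{var}(x)}\left(\frac{\langle x,a\rangle^2}{\|a\|_2^2}+\frac{\langle x,b\rangle^2}{\|b\|_2^2}\right)=\frac{x^\top\Pi x}{2\,x^\top Hx}.$$
Here $\Pi$ is the orthogonal projection onto the span of $a$ and $b$, the matrix $H=I-\mathbf 1\mathbf 1^\top/\ell$ is the centering projection, and $\operatorname{var}(x)=x^\top Hx/\ell$.

We use only that $\Pi$ and $H$ are symmetric with eigenvalues in $[0,1]$. The proof therefore also covers the conventions in which the signal is centered first ($H\Pi H$ in place of $\Pi$) or the variance is uncentered ($H=I$).

### 3.2 Overview of the Proof

For every constant $\rho$,
$$L(x)-\frac\rho2=\frac{x^\top(\Pi-\rho H)x}{2\,x^\top Hx}.$$
The **key idea** is to choose $\rho$ so that the numerator has mean zero for the watermarked signal, and to compare both spectral powers with $\rho/2$. We never need the expectation of $L$ or any smoothness of $L$. The denominator is bounded once, and the rest of the proof concerns a quadratic form.

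## 4 Robustness of the Spectral Power

### 4.1 Setup and Main Bound

Let $X$ and $Y$ be the random signals of the watermarked and attacked tables, with distributions $\overline P_A$ and $\overline P_B$. As in [1], the Wasserstein distance $\mathcal W_1$ is the infimum, over all couplings, of the expected $\|\cdot\|_1$ distance.

Fix $V,\sigma>0$ and put $\kappa=V^2/\sigma^2$. Call $x$ **admissible** if $\|x\|_\infty\le V$ and $\operatorname{var}(x)\ge\sigma^2$. We assume the following.

- **(H1)** $X$ and $Y$ are admissible almost surely. In particular, $\kappa\ge1$.
- **(H2)** The coordinates of $X$ are independent.

The original proof uses both assumptions. It treats $V$ and $\sigma$ as constants, and it applies McDiarmid's inequality to the coordinates of $X$ and also to those of $Y$. Here the coordinates of $Y$ may depend on each other and on $X$ in any way.

**Theorem 4.1 (Spectral Power Bound).** *Under (H1) and (H2), for every $\epsilon>0$,*
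$$\Pr\big(|L(X)-L(Y)|\ge\epsilon\big)\le4\exp\Big(-\frac{\ell\epsilon^2}{72\kappa^4}\Big)+\frac{3\kappa^2}{V\sqrt\ell}\cdot\frac{\mathcal W_1(\overline P_A,\overline P_B)}{\epsilon}.\tag{1}$$

The proof is in Appendix A.1.

Theorem 4.1 contains the **full original statement**. The bound in [1] is $4\exp(-\ell\epsilon^2/C_1)+C_2\mathcal W_1(\overline P_A,\overline P_B)/\epsilon$, where
$$C_1=\frac{288V^4(1+V^2/\sigma^2)^2}{\sigma^4}=288\kappa^2(1+\kappa)^2,\qquad C_2=\frac{12V(V^2+\sigma^2)}{\sigma^4}=\frac{12\kappa(1+\kappa)}V.$$
The two constants in (1) are smaller by factors of more than $4$ and $4\sqrt\ell$, respectively.

### 4.2 From Rows to Signals

In the **row model**, each table has $n$ independent rows, with distribution $T_A$ or $T_B$, and $|\phi_v|\le V$. Each signal distribution is taken conditionally on all $\ell$ bins of its table being occupied. Let $p>0$ be the least probability of one of these bins under $T_A$ or $T_B$, and let $r$ be the largest bin count in either table.

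Suppose that $\mathcal W_1(T_A,T_B)\le\zeta$. The companion statement [1, Theorem 4.2] asserts that, for $\delta,\eta\in(0,1)$ and $C=\max\{1,4V\}$,
$$\mathcal W_1(\overline P_A,\overline P_B)\le\frac Cp\left[\frac1s\Big(\frac\zeta\beta+1\Big)+\zeta\right]+2\ell\sqrt{\frac{2V^2}{(1-\delta)rp}\log\frac{4\ell}\eta}\tag{2}$$
with probability at least $1-2\ell e^{-\delta^2rp/2}-\eta$.

**Theorem 4.2 (Range of Validity and Repair of the Mapping Bound).** *In the row model:*

1. *If $s\le2$, then (2) always holds.*
2. *For every $s>2$, there is an instance in which (2) always fails, although the asserted probability is positive.*
3. *Let $B(h)$ be the $T_A$-probability that $\langle z,\mathbf e_u\rangle$ lies within distance $h$ of $\beta\mathbb Z$. If $np\ge\log(2\ell)$, then for all $s,h>0$,*
$$\mathcal W_1(\overline P_A,\overline P_B)\le\frac{\zeta+4V\big(B(h)+\zeta/h\big)}p+\frac{4\ell V}{\sqrt{np}}.\tag{3}$$

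The proof is in Appendix A.2. The condition $np\ge\log(2\ell)$ holds whenever the probability asserted for (2) is positive, because $r\le n$.

Theorem 4.2 identifies the **obstruction** as mass near the bin edges. The argument in [1] charges a row that changes bins in proportion to the change in $\phi_u$. That change can be as small as $1/s$, whereas the effect on the bin means does not depend on $s$.

### 4.3 Scope and Combination of the Two Theorems

Theorem 4.1 does not rely on the following remarks. The claims in Remarks 1–3 are proved in Appendix A.3.

**Remark 1 (Role of independence).** Without (H2), the bound is false, even with the constants $C_1$ and $C_2$.

**Remark 2 (Observed amplitude and variance).** The setup of [1] introduces $V$ and $\sigma$ as observed quantities. This reading is also covered: without (H1), and for any fixed $V\ge\sigma>0$, the right side of (1) bounds the probability that $X$ and $Y$ are admissible and $|L(X)-L(Y)|\ge\epsilon$. Also, if the sample variance is defined with divisor $\ell-1$, Theorem 4.1 holds with $C_1$ and $C_2$.

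**Remark 3 (Independent rows).** Bin means are linked through the random bin counts, so the row model need not satisfy (H2). Nevertheless, if $X$ comes from the row model, then (1) and its form without (H1) both hold with $75$ in place of $72$.

**Remark 4 (Retraining attacks).** By Remark 3, we may substitute (3) into the spectral power bound. Suppose that $T_A$ gives no mass to the bin edges, and take $h=\sqrt\zeta$. With $\ell$ fixed and $p$ bounded below, the Wasserstein term then tends to zero as $\zeta\to0$ and $n\to\infty$. This restores the passage from close row distributions to close spectral powers, for every scaling factor.

## 5 Conclusion

The spectral power bound for RaMark follows from one centered quadratic form and one difference of squares. The argument is shorter than the original and gives a stronger inequality under weaker hypotheses. The companion mapping bound cannot be proved as stated, because it fails for $s>2$. Accounting for the mass near the bin edges gives a valid substitute.

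## References

[1] X. Che, L. Chu, Q. Zhang, X. Ma, X. Luo, and J. Pei. 2026. RaMark: Radioactive Watermarking for Generated Tabular Data. arXiv:2607.09000.

[2] A. Sablayrolles, M. Douze, C. Schmid, and H. Jégou. 2020. Radioactive data: tracing through training. *ICML*.

[3] N. R. Lomb. 1976. Least-squares frequency analysis of unequally spaced data. *Astrophys. Space Sci.* 39, 447–462.

[4] J. D. Scargle. 1982. Studies in astronomical time series analysis. II. *Astrophys. J.* 263, 835–853.

[5] J. T. VanderPlas. 2018. Understanding the Lomb–Scargle periodogram. *Astrophys. J. Suppl.* 236, 16.

[6] E. C. Fieller. 1954. Some problems in interval estimation. *J. Roy. Statist. Soc. B* 16, 175–185.

[7] D. Panchenko. 2003. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* 31, 2068–2081.

[8] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

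[9] M. Rudelson and R. Vershynin. 2013. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

[10] I. Ziemann. 2025. An Elementary Proof of the Hanson–Wright Inequality. arXiv:2509.00881.

[11] K. Joag-Dev and F. Proschan. 1983. Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

## A Appendix

### A.1 Proof of Theorem 4.1

**(I) Reduction to one quadratic form.** Define
$$\rho=\frac{\mathbb E[X^\top\Pi X]}{\mathbb E[X^\top HX]},\qquad M=\Pi-\rho H,\qquad q(x)=x^\top Mx,$$
so that $\mathbb Eq(X)=0$. By (H1), $0\le\rho\le\ell V^2/(\ell\sigma^2)=\kappa$. Hence $-\kappa I\preceq M\preceq I$, and $\|M\|_{\rm op}\le\kappa$. For admissible $x$,
$$\Big|L(x)-\frac\rho2\Big|=\frac{|q(x)|}{2\,x^\top Hx}\le\frac{|q(x)|}{2\ell\sigma^2}.\tag{4}$$
Since $M$ is symmetric, all $x,y\in[-V,V]^\ell$ satisfy
$$q(x)-q(y)=\langle x-y,M(x+y)\rangle,\qquad\|M(x+y)\|_2\le K:=2\kappa V\sqrt\ell.\tag{5}$$

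**(II) Concentration by swapping coordinates.** Let $X'$ be an independent copy of $X$. Let $\xi_1,\dots,\xi_\ell$ be independent uniform signs, independent of $(X,X')$, and swap $X_j$ with $X'_j$ whenever $\xi_j=-1$. By (H2), this preserves the distribution of $(X,X')$. It fixes $X+X'$ and multiplies $X_j-X'_j$ by $\xi_j$. By (5), $q(X)-q(X')$ is therefore distributed as $\sum_j\xi_jw_j$, where
$$w_j=(X_j-X'_j)\,\big(M(X+X')\big)_j,\qquad\sum_jw_j^2\le4V^2K^2.$$
Jensen's inequality and $\cosh t\le e^{t^2/2}$ give, for all real $\lambda$,
$$\mathbb Ee^{\lambda(q(X)-\mathbb Eq(X))}\le\mathbb Ee^{\lambda(q(X)-q(X'))}=\mathbb E\prod_j\cosh(\lambda w_j)\le e^{2\lambda^2V^2K^2}.\tag{6}$$
Since $\mathbb Eq(X)=0$, Markov's inequality with $\lambda=\pm t/(4V^2K^2)$ yields $\Pr(|q(X)|\ge t)\le2e^{-t^2/(8V^2K^2)}$ for $t>0$.

**(III) Transfer to the attacked signal.** Put $t=2\ell\sigma^2\epsilon/3$. By (4), if $|L(X)-L(Y)|\ge\epsilon$, then $|q(X)|\ge t$ or $|q(Y)|\ge2t$. The probability of the second event can be computed in any coupling $(\tilde X,\tilde Y)$ of $\overline P_A$ and $\overline P_B$. By (5), $|q(\tilde Y)|\ge2t$ forces $|q(\tilde X)|\ge t$ or $K\|\tilde X-\tilde Y\|_2\ge t$. Step (II) and Markov's inequality now give
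$$\Pr\big(|L(X)-L(Y)|\ge\epsilon\big)\le4e^{-t^2/(8V^2K^2)}+\frac Kt\,\mathbb E\|\tilde X-\tilde Y\|_2 .$$
Use $\|\cdot\|_2\le\|\cdot\|_1$ and take the infimum over couplings. Since
$$\frac{t^2}{8V^2K^2}=\frac{\ell\epsilon^2}{72\kappa^4},\qquad\frac Kt=\frac{3\kappa^2}{V\sqrt\ell\,\epsilon},$$
this is (1). ∎

### A.2 Proof of Theorem 4.2

**(I) Small scaling factors.** Both signals lie in $[-V,V]^\ell$ and $p\le1/\ell$, so for $s\le2$ we have $\mathcal W_1(\overline P_A,\overline P_B)\le2V\ell\le C/(ps)$. This implies (2).

**(II) Large scaling factors.** Take $d=2$, $\beta=1$, the standard basis as $\mathbf e_u,\mathbf e_v$, and $0<h<1$. Let $T_A$ be uniform on $\{(-h,1),(h,-1)\}$ and let $T_B$ be uniform on $\{(h,1),(-h,-1)\}$. We may take $\zeta=2h$. Here $\ell=2$, $p=1/2$, $V=1$, $C=4$ and $r\ge n/2$.

The two signals are $(1,-1)$ and $(-1,1)$, so the left side of (2) equals $4$. With $\delta=\eta=1/2$, the right side is
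$$8\Big(\frac{2h+1}s+2h\Big)+O(n^{-1/2}).$$
For $s>2$, this is less than $4$ when $h$ is small and $n$ is large. Yet the asserted probability is at least $1/2-4e^{-n/32}$, which is positive for large $n$.

**(III) The replacement bound.** Let $\mu_j^A$ and $\mu_j^B$ be the conditional means of $\phi_v$ in bin $j$ under $T_A$ and $T_B$. For $z$ in bin $j$, define
$$f(z)=\operatorname{sign}(\mu^A_j-\mu^B_j)\,\big(\phi_v(z)-\mu^B_j\big),$$
and set $f=0$ outside the $\ell$ bins. Then $\mathbb E_{T_B}f=0$ and $\mathbb E_{T_A}f\ge p\|\mu^A-\mu^B\|_1$.

If $z$ and $z'$ share a bin, then $|f(z)-f(z')|\le\|z-z'\|_1$. Otherwise $|f(z)-f(z')|\le4V$, and either $\langle z,\mathbf e_u\rangle$ is within $h$ of $\beta\mathbb Z$ or $\|z-z'\|_1\ge h$. Average over a coupling of $T_A$ and $T_B$, apply Markov's inequality, and take the infimum. This gives
$$p\|\mu^A-\mu^B\|_1\le\zeta+4V\big(B(h)+\zeta/h\big).$$

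Let $m_j$ be the bin counts of the first table, and let $G$ be the event that all are positive. Then $\Pr(G)\ge1-\ell e^{-np}\ge1/2$. Before conditioning, $m_j$ is binomial with success probability at least $p$, so $\mathbb E[1/(m_j+1)]\le1/(np)$. Since $1/m_j\le2/(m_j+1)$ on $G$,
$$\mathbb E\big[(X_j-\mu_j^A)^2\mid G\big]\le V^2\,\mathbb E[1/m_j\mid G]\le\frac{4V^2}{np}.$$
Thus $\mathbb E\|X-\mu^A\|_1\le2\ell V/\sqrt{np}$ under $\overline P_A$. The same holds for $Y$ and $\mu^B$, and the triangle inequality gives (3). ∎

### A.3 Proofs of the Remarks

**Remark 1.** Let $\bar u_j=j$, let $\omega=1/4$, and let $4$ divide $\ell$. The signals $(\cos(\pi j/2))_j$ and $((-1)^j)_j$ are admissible for $V=1$ and $\sigma^2=1/2$. Their spectral powers are $1/2$ and $0$. Let $X$ and $Y$ be independent and uniform on these two signals. Then $\mathcal W_1(\overline P_A,\overline P_B)=0$ and $\Pr(|L(X)-L(Y)|\ge1/2)=1/2$, while the claimed bound tends to zero as $\ell\to\infty$. ∎

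**Remark 2.** Clip all coordinates to $[-V,V]$. This preserves (H2), does not increase $\mathcal W_1$, and leaves admissible signals unchanged.

If $\mathbb E[X^\top\Pi X]\le\kappa\,\mathbb E[X^\top HX]$, choose $\rho\in[0,\kappa]$ with $\mathbb Eq(X)=0$. Otherwise take $\rho=\kappa$, in which case $q(x)\le0<\mathbb Eq(X)$ for every admissible $x$. In both cases, $|q(x)|\le|q(x)-\mathbb Eq(X)|$ for admissible $x$. Hence (4) and (5) hold with $q-\mathbb Eq(X)$ in place of $q$, the former as an inequality. Steps (II) and (III) of Appendix A.1 then apply to this function.

For the divisor $\ell-1$, replace $H$ by $\frac\ell{\ell-1}H\preceq2I$. Then $\kappa\ge1/2$ and $\|M\|_{\rm op}\le2\kappa$, so the proof works with $K$ doubled. The constants become $288\kappa^4\le C_1$ and $6\kappa^2/(V\sqrt\ell)\le C_2$. ∎

**Remark 3.** Independence was used only to prove (6). We recover that estimate, with a slightly larger constant, from two published facts.

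- *Negative association* [11]. Independent integer-valued variables with log-concave mass functions, conditioned on their sum, are negatively associated. In particular, such variables $m_j$ satisfy $\mathbb E\prod_jf_j(m_j)\le\prod_j\mathbb Ef_j(m_j)$ whenever the $f_j$ are nonnegative and monotone in the same direction.
- *Hoeffding's lemma* [8]. If $g$ has mean zero and takes values in an interval of length $R$, then $\mathbb Ee^{\lambda g}\le e^{\lambda^2R^2/8}$.

Let $m=(m_1,\dots,m_\ell)$ be the bin counts, and let $m_0$ count the remaining rows. Then $(m_0,m)$ is distributed as one Poisson variable and $\ell$ zero-truncated Poisson variables, all independent, conditioned to have sum $n$. The first fact therefore applies.

Given $m$, the $X_j$ are independent, with means $\mu_j^A$ and variances $\gamma_j/m_j$. Here $\gamma_j\le V^2$ is the conditional variance of $\phi_v$ in bin $j$. So (6) holds conditionally on $m$, and
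$$\mathbb E[q(X)\mid m]-\mathbb Eq(X)=\sum_jg_j,\qquad g_j=M_{jj}\gamma_j\Big(\frac1{m_j}-\mathbb E\frac1{m_j}\Big).$$
Each $g_j$ is centered, is monotone in $m_j$, and takes values in an interval of length $\kappa V^2$. Split the indices by the sign of $M_{jj}$, apply Cauchy–Schwarz to the two groups, and use the two facts:
$$\mathbb Ee^{\lambda\sum_jg_j}\le\prod_j\big(\mathbb Ee^{2\lambda g_j}\big)^{1/2}\le e^{\lambda^2\ell\kappa^2V^4/4}=e^{\lambda^2V^2K^2/16}.$$
Consequently $\mathbb Ee^{\lambda(q(X)-\mathbb Eq(X))}\le e^{(33/16)\lambda^2V^2K^2}$. The rest of the proof is unchanged, and $72$ becomes $72\cdot33/32<75$. ∎
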